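\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ev}{\mathrm{ev}_y}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sP}{\mathsf{P}}

\title{\bf Gold standard poisoning by an arbitrary sequence: a~Doeblin threshold for rare Markovian attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known stationary Markov chain (gold standard), with $L^2$ mixing rate $\rho<1$, is overwritten at times selected by a hidden two-state Markov chain. Nothing is assumed about the poisoning sequence except its independence from the two chains. In general no finite-dimensional distribution then identifies the probabilities $\alpha$ and $\beta$ of entering and leaving a poisoned burst. We show that the whole law does, for small enough $\alpha$, when $\beta$ exceeds the Doeblin constant $\beta_*$ of the gold standard and either $\beta<1-\rho$, or $\beta>1-\rho$ and a spectral condition holds. For a Gaussian AR(1) gold standard with nonzero coefficient every $\beta>0$ is covered. The threshold is exact for one-dependent chains: an explicit poison hides $\beta$ whenever $\beta\le\beta_*$, however small $\alpha$ is. On compact subsets of the region where identifiability is proved, a minimum contrast estimator converges at a polynomial rate, uniformly over all poisoning sequences.
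\end{abstract}

\section{Introduction}

A mixture with a nonparametric component can be identified only if some structure prevents that component from absorbing the others. Hall and Zhou (2003) found such a structure in the conditional independence of coordinates. The difficulty is plainest in the contamination model
\[
F=pF^0+(1-p)F^1,
\]
where $F^0$ is known, since any part of $F^0$ can be moved into $F^1$. One can restrict $F^1$, by symmetry as in Bordes et al.\ (2006) or by an independence constraint as in Lopez et al.\ (2026). Otherwise one estimates the largest admissible $p$, as in Patra and Sen (2016).

Dependence in time provides another structure. Nonparametric hidden Markov models are identifiable under rank conditions, see Gassiat and Rousseau (2016), Gassiat et al.\ (2016) and Alexandrovich et al.\ (2016). In these models the observations are independent given the labels. Vandekerkhove (2005) lets the hidden chain choose among parametric Markov processes running in parallel. Seroussi et al.\ (2012) study interleaved finite-memory sources on disjoint alphabets.

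Our starting point is the model of Lacour and Vandekerkhove (2026). A hidden Markov chain with parameter $\theta=(\alpha,\beta)$ switches between a known dependent process and an unknown i.i.d.\ poison. These authors identify $\theta$ from two consecutive observations and estimate it at rate $\sqrt n$. They single out dependent poisons as the next problem and suggest using three consecutive observations. The question matters for their motivating application, intrusion into traffic with a known Markov fingerprint (Korczy\'nski and Duda, 2014), because an intruder has no reason to send i.i.d.\ data.

The same observation scheme is the replacement outlier model of Martin and Yohai (1986). There, as in Muler et al.\ (2009), the aim is to limit the bias caused by the outliers. For independent Gaussian data, consistent estimation is possible against a fixed fraction of arbitrary mean shifts, see Kotekal and Gao (2024). That result uses the Gaussian noise carried by the outliers themselves.

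In this paper the gold standard is a Markov chain, the attack is rare ($\alpha$ is small), and the poison is any sequence independent of the two chains. It may be nonstationary or deterministic, and it may be designed with knowledge of $\theta$ and of the law of the gold standard. In general no fixed number of consecutive observations then identifies $\theta$. We prove that the whole law does when $\beta$ exceeds the Doeblin constant $\beta_*$ of the gold standard, in three cases:
\begin{itemize}
\item for every chain with $L^2$ mixing rate $\rho$, when $\beta<1-\rho$;
\item under a spectral condition, when $\beta>1-\rho$;
\item for every $\beta>0$, when the gold standard is a Gaussian AR(1) with nonzero coefficient.
\end{itemize}
The first case is the main one. Bursts then outlast the memory of the gold standard, and their mean length can be arbitrarily large when $\beta_*=0$. For one-dependent chains we also show that identifiability fails as soon as $\beta\le\beta_*$.

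Several classical tools enter the proofs. The splitting of a Markov kernel is that of Athreya and Ney (1978) and Nummelin (1978), used here beyond the range where it is positive. Our expansions over interval partitions are those of Boolean cumulants (Speicher and Woroudi, 1997), and the operator $\cG^{-1}$ below produces Appell products (Avram and Taqqu, 1987). Lemma~\ref{lem:inv} is an operator version of the ratio induction used for polymer models, see Scott and Sokal (2005).

Section~\ref{sec:model} presents the model and two obstructions. Identifiability is treated in Section~\ref{sec:id} and estimation in Section~\ref{sec:est}. Section~\ref{sec:concl} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{Chronological mixtures with an unrestricted source}\label{sec:model}

\subsection{The poisoning model}

Let $X$ be a stationary Markov chain on $\{0,1\}$ with transition matrix
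\[
\Pi_\theta=\begin{bmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{bmatrix},
\qquad r=\frac{\alpha}{\alpha+\beta},\quad p=1-r,\quad \tau=1-\alpha-\beta .
\]
Thus $r$ is the poisoning rate, and the bursts (runs of ones) have mean length $1/\beta$. Primes refer to a second parameter $\theta'$. The gold standard $Y^0$ is a stationary Markov chain on a standard Borel space $E$, with known kernel $Q$ and invariant law $\mu$. The poison $Y^1$ has an arbitrary law $\nu$ on $E^{\mathbb N}$. The three processes are independent, and we observe
\[
Z_i=\I_{\{X_i=0\}}Y^0_i+\I_{\{X_i=1\}}Y^1_i,\qquad i\ge1 .
\]
The law of $Z$ is denoted $\P_{\theta,\nu}$. Let $P(x,\cdot)=\mu$ and $N=Q-P$, viewed as operators on $L^2(\mu)$.

\medskip
\noindent\textbf{Assumption Mix}: $\rho:=\lim_{d\to\infty}\|N^d\|^{1/d}<1$.
\medskip

The \emph{Doeblin constant} of the gold standard is
\[
\beta_*=\max\{t:\ \P(Y^0_1\in A,\,Y^0_2\in A')\ge t\,\mu(A)\mu(A')\ \text{for all }A,A'\}.
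\]
One always has $\beta_*\le1-\rho$. This constant vanishes for a Gaussian AR(1) chain with nonzero coefficient, and for any irreducible finite chain with a forbidden transition.

\subsection{Two obstructions}

For a finite set $S$ of times,
\begin{equation}\label{eq:law}
\mathrm{Law}(Z_S)=\sum_{R\subset S}\P_\theta(X_R\equiv0,\,X_{S\setminus R}\equiv1)\;\mathrm{Law}(Y^0_R)\otimes\nu_{S\setminus R}.
\end{equation}
If $\beta<1$, this triangular system determines the marginals of $\nu$ from $\theta$ and the law of $Z$. It also has a signed solution for every wrong value of $\theta$ with $\beta<1$. Only the positivity of $\nu$ can therefore identify $\theta$, and on a fixed window positivity is not enough.

\begin{proposition}\label{prop:finite}
Let $Y^0$ be a finite chain or a Gaussian AR(1) chain. Let $\theta\in\,]0,1[^2$ and $\ell\ge2$. There exist an i.i.d.\ poison and a neighborhood of $\theta$ such that every $\theta'$ in this neighborhood gives the same law to $(Z_1,\dots,Z_\ell)$, with a suitable stationary and uniformly ergodic Markov poison of order $\ell-1$.
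\end{proposition}

Some bound on the poisoning rate is also needed. Take $p\ne p'$ with $p+p'\le1$. At each time choose independently between two independent copies of the gold standard and a constant, with probabilities $p$, $p'$ and $1-p-p'$. Either copy can be declared the gold standard, so $(1-p,p)$ and $(1-p',p')$ give the same law to $Z$.

\section{Identifiability}\label{sec:id}

The next condition is used only for short bursts. We write $e\otimes e^*$ for the operator $f\mapsto\mu(e^*f)e$.

\medskip
\noindent\textbf{Assumption Spec}: There are a real $\lambda\ne0$ and real $e,e^*\in L^2(\mu)$ such that $Ne=\lambda e$, $N^*e^*=\lambda e^*$, $\mu(ee^*)=1$ and $\|N^d-\lambda^d e\otimes e^*\|=o(|\lambda|^d)$. Moreover $ee^*$ is not a.s.\ constant and $e$ is not a.s.\ two-valued.
\medskip

Then $\rho=|\lambda|$. A Gaussian AR(1) chain with coefficient $\varphi\neq0$ satisfies \textbf{Spec}, with $\lambda=\varphi$ and $e=e^*$ the standardized coordinate.

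\begin{theorem}\label{th:id}
Assume {\rm\textbf{Mix}}. Let $\cB$ be a compact subset of $]\beta_*,1]$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\cB\subset\,]\beta_*,1-\rho[$;
\item[(ii)] {\rm\textbf{Spec}} holds and $1-\rho\notin\cB$;
\item[(iii)] $Y^0$ is a Gaussian AR(1) chain with nonzero coefficient, so that $\beta_*=0$.
\end{enumerate}
Then there exists $\alpha_0>0$, depending only on $Q$ and $\cB$, such that for all $\theta,\theta'\in\,]0,\alpha_0]\times\cB$ and all laws $\nu,\nu'$,
\[
\P_{\theta,\nu}=\P_{\theta',\nu'}\quad\Longrightarrow\quad\theta=\theta' .
\]
If $\beta<1$, the same equality implies $\nu=\nu'$.
\end{theorem}

The constant $\beta_*$ cannot be lowered in general.

\begin{theorem}\label{th:sharp}
Assume that $Y^0$ is one-dependent and not i.i.d., that is, $N^2=0$ and $N\ne0$. Let $0<\alpha<1$ and $0<\beta\le\beta_*$. Then $P+\frac{1-\alpha}{1-\beta}N$ is a Markov kernel. If $Y^1$ is the stationary chain with this kernel, then $Z$ is the stationary Markov chain with kernel $P+(1-\alpha)N$, whose law does not depend on $\beta$.
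\end{theorem}

For these chains $\rho=0$, so Theorem~\ref{th:id} applies to every compact subset of $]\beta_*,1[$. The two theorems thus locate the transition exactly. For example, take $E=\{-1,1\}^2$ and $Q(x,y)=(1+ux_2y_1)/4$ with $0<u<1$. Then $\beta_*=1-u$, so every value in $]0,1[$ occurs as a threshold.

The threshold comes from the splitting
\[
Q=\beta P+(1-\beta)\tilde Q,\qquad \tilde Q=P+\frac{N}{1-\beta}.
\]
If $\beta\le\beta_*$, then $\tilde Q$ is a Markov kernel, and a burst drawn from $\tilde Q$ has the law of a regeneration cycle of the gold standard. If $\beta>\beta_*$, then $\tilde Q$ is signed and its path measures have unbounded total variation. The proof for long bursts shows that a poison compensating for a change of $\theta$ would have to follow this signed chain over long stretches. No probability law can do so.

\section{Parametric and nonparametric estimation}\label{sec:est}

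We code the points of $E$ by binary sequences. In case (iii) the first bit is the sign of $z-\bE Y^0_1$ and the other bits code $|z-\bE Y^0_1|$. Enlarging $E$ if necessary, we take $E=\{0,1\}^{\mathbb N}$. Let $\mathcal C_{q,\ell}$ be the $2^{q\ell}$ cylinders that prescribe the first $q$ bits of the first $\ell$ observations, and set
\[
\mathbf d(\P,\P')=\sum_{q,\ell\ge1}8^{-q\ell}\sum_{A\in\mathcal C_{q,\ell}}|\P(A)-\P'(A)| .
\]
Let $\hat\P_n$ be the law of a uniformly random shift of the periodic extension of $(Z_1,\dots,Z_n)$. Define $\nu_{n,y}$ in the same way from a poisoning sequence $y$. For $\Theta=[\alpha_1,\alpha_0]\times\cB$, take a measurable minimizer
\[
(\hat\theta_n,\hat\nu_n)\in\mathop{\rm argmin}_{\theta\in\Theta,\ \nu\ \text{stationary}}\mathbf d(\hat\P_n,\P_{\theta,\nu}).
\]
The minimum is attained, by weak compactness.

\begin{theorem}\label{th:est}
Under the assumptions of Theorem~\ref{th:id}, $\alpha_0$ can be chosen so that, for every $\alpha_1\in\,]0,\alpha_0[$, there exist $C,\gamma>0$ with
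\[
\sup_{\theta\in\Theta}\ \sup_{y\in E^{\mathbb N}}\ \bE_\theta\big(\|\hat\theta_n-\theta\|\,\big|\,Y^1=y\big)\le Cn^{-\gamma},\qquad n\ge1 .
\]
If $1\notin\cB$, the same bound holds for $|\hat\nu_n(A)-\nu_{n,y}(A)|$, for every cylinder $A$, with $C$ depending on $A$.
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

For rare attacks in the range of Theorem~\ref{th:id}, the dependence of the gold standard replaces every distributional assumption on the poison. This result does not contain that of Lacour and Vandekerkhove (2026), who allow non-Markov gold standards and frequent attacks, and reach the rate $\sqrt n$ for i.i.d.\ poisons.

Our constants $\alpha_0$ and $\gamma$ are not explicit and may be very small. We prove no minimax lower bound. For short bursts we have not removed \textbf{Spec}, and the value $\beta=1-\rho$ is covered only in the Gaussian case. Finally, the necessity of $\beta>\beta_*$ is proved only for one-dependent chains. Other chains keep some memory across a burst, which might identify $\theta$ below $\beta_*$.

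\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Proposition~\ref{prop:finite} and Theorem~\ref{th:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let the i.i.d.\ poison have marginal $F^1$, uniform in the finite case and Cauchy in the Gaussian case. Every $\mathrm{Law}(Y^0_R)$ then has a bounded density with respect to $(F^1)^{\otimes R}$. Solve \eqref{eq:law} recursively for $S\subset\{1,\dots,\ell\}$, with $\theta'$ in place of $\theta$. By uniqueness, the solutions $\nu'_S$ are compatible with marginalization and translation. Their densities tend uniformly to $1$ as $\theta'\to\theta$. For $\theta'$ near $\theta$, $\nu'_{\{1,\dots,\ell\}}$ is therefore a marginal of a stationary Markov chain of order $\ell-1$ whose transition density lies in $[1/2,2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The proposed kernel is a convex combination of $P$ and $P+N/(1-\beta_*)$, so it is nonnegative. Both sources are one-dependent. Given $X$, the pieces of $Z$ on the successive runs of $X$ are therefore independent. Hence $Z$ is conditionally Markov, with initial law $\mu$ and kernels $P+c(X_i,X_{i+1})N$, where
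\[
c(0,0)=1,\qquad c(1,1)=\frac{1-\alpha}{1-\beta},\qquad c(0,1)=c(1,0)=0 .
\]
Now $\bE[c(X_i,X_{i+1})\mid X_1,\dots,X_i]=1-\alpha$ in both states. Thus $\bE\prod_{i\in S}c(X_i,X_{i+1})=(1-\alpha)^{|S|}$ for every finite $S$. Expanding the product of the kernels gives the result.
\end{proof}

\subsection{Two lemmas}

Write $T_\theta g(y)=\bE_\theta[g(Z)\mid Y^1=y]$, and let $\ev$ denote evaluation at $y$. A function is \emph{simple} if it depends on finitely many bits. We call $\theta,\theta'$ \emph{$k$-separated} if some simple $g$ satisfies
\begin{equation}\label{eq:sep}
\inf_yT_\theta g(y)-\sup_yT_{\theta'}g(y)\ge8^{-k}.
\end{equation}
This excludes $\P_{\theta,\nu}=\P_{\theta',\nu'}$ for all $\nu,\nu'$. We put $k(\eps)=\lfloor\log_4(1/\eps)\rfloor$.

Tensor powers of a finite-dimensional space with a fixed basis carry the $\ell^1$ norm, and operators carry the induced norm. The notation $\sum\bigotimes K_I$ stands for the sum of $K_{I_1}\otimes\dots\otimes K_{I_n}$ over all partitions of $\{1,\dots,k\}$ into intervals $I_1<\dots<I_n$. The $K_I$ are called \emph{tiles}. The letter $M$ denotes constants independent of $\theta,\theta',k,y$.

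Let $\nabla_j f=f|_{w_j=1}-f|_{w_j=0}$. If $f$ is analytic on the polydisc $|w_j|\le R$ with $R\ge1$, the Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
\|\nabla_1\cdots\nabla_nf\|\le(2/R)^n\sup\|f\| .
\end{equation}

\begin{lemma}\label{lem:inv}
If $\|K_{\{j\}}-\Id\|\le1/8$ for all $j$, and $\|K_I\|\le8^{-|I|}$ for $|I|\ge2$, then $A_k=\sum\bigotimes K_I$ is invertible and $\|A_k^{-1}\|\le2^k$.
\end{lemma}

\begin{proof}
Extend operators by the identity on later factors, and put $R_t=A_{t-1}^{-1}A_t$. Isolating the last tile gives
\[
R_t=K_{\{t\}}+\sum_{n\ge2}R_{t-1}^{-1}\cdots R_{t-n+1}^{-1}K_{\{t-n+1,\dots,t\}} .
\]
By induction, $\|R_t-\Id\|\le\sum_{n\ge1}2^{n-1}8^{-n}<1/2$ and $\|R_t^{-1}\|\le2$.
\end{proof}

Both burst regimes lead to the following recursion. The entries of a $3\times3$ matrix are indexed by the letters $u,\psi,\phi$.

\begin{lemma}\label{lem:rec}
For every $K\ge1$ there exist $\eta,\bar\eps>0$ with the following property. Let $0<\eps\le\bar\eps$, and let the real row vectors $v_t=(u_t,\psi_t,\phi_t)$ satisfy $v_0=(1,0,1)$ and
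\[
v_t=v_{t-1}\,\mathrm{diag}(0,1,1)+\sum_{j=1}^tv_{t-j}E_{t,j}.
\]
Assume that:
\begin{enumerate}
\item[(a)] $|E_{t,1}^{uu}|\le1/50$, $|E_{t,1}^{\psi\phi}|\le2$, and all other entries of $E_{t,j}$ are bounded by $\eta^j$;
\item[(b)] $E_{t,j}^{u\psi},E_{t,j}^{\phi u},E_{t,j}^{\phi\psi}$ are bounded by $K\eps$ for $j\le2$, and by $\eps\eta^j$ for $j\ge3$;
\item[(c)] for a fixed sign, $\pm(E_{t,1}^{\phi\psi}+E_{t,2}^{\phi\psi})\ge\eps/K$ for all $t\ge2$.
\end{enumerate}
Then $\pm(u_k+\psi_k)\ge2\cdot8^{-k}$ for $k=k(\eps)$.
\end{lemma}

\begin{proof}
Implied constants depend only on $K$. We take $\eta$ small, then $k$ large, and consider $t\le k$.

By (a) and induction, $\max(|u_t|,20|\psi_t|,|\phi_t|)\le(5/4)^t$. By (b), it follows that $\psi_t=O(\eps(3/2)^t)$. The Green function of the equation for $u$ is at most $25^{-j}$ at lag $j$, so
\begin{equation}\label{eq:u}
|u_t|\le25^{-t}+O\Big(\sum_{j\ge1}20^{-j}\big(\eta|\psi_{t-j}|+\eps|\phi_{t-j}|\big)\Big).
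\end{equation}
Since $\eps\le4^{-k}$, we get $|\psi_t|\le\eta(3/4)^t$ and $|u_t|\le25^{-t}+\eta(3/4)^t$. Induction in the equation for $\phi$ then gives
\[
\phi_t=(1+O(\eta))\phi_{t-1}\ge\tfrac34\phi_{t-1}>0 .
\]

Put $x_t=\pm\psi_t/(\eps\phi_t)$. The equation for $\psi$ becomes
\[
x_t=x_{t-1}+d_t+O\Big(\eta\sum_{j\ge1}4^{-j}|x_{t-j}|\Big),
\qquad |d_t|\le C,\quad d_t\ge K^{-1}-O(\eta+2^{-t}).
\]
Let $z_t=C+|x_t|$. We claim that $z_{t-1}\le3z_t$. If this holds at earlier times, the remainder above is $O(\eta z_{t-1})$. Hence $z_{t-1}\le2z_t+O(\eta z_{t-1})$, which proves the claim.

Choose $t_0$, depending only on $K$, such that $d_t\ge1/(2K)$ for $t\ge t_0$. Fix a large $H$, and take $\eta$ small in terms of $H$. Then $|x_t|\le H$ up to time $t_0$. After $t_0$, $x_t$ increases by at least $1/(4K)$ whenever $|x_{t-1}|\le2H$, and it cannot jump from above $2H$ to below $H$. Thus $x_k\ge H$ for large $k$.

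Finally, \eqref{eq:u} and the claim give $|u_k|\le25^{-k}+O(\eps\phi_k(1+\eta x_k))$. For large $H$ we obtain
\[
\pm(u_k+\psi_k)\ge\eps\phi_k-25^{-k}\ge\tfrac14(3/16)^k-25^{-k}\ge2\cdot8^{-k}.\qedhere
\]
\end{proof}

\subsection{Long bursts}

\begin{proposition}\label{prop:long}
Let $\beta_*<\beta_0<1-\rho$, and put $\eps=|r/r'-1|+|\tau-\tau'|\,|\log r'|$. There exists $\delta_0>0$ such that $\theta\ne\theta'$ are $k(\eps)$-separated whenever $r'$, $|\beta'-\beta_0|$ and $\eps$ are at most $\delta_0$.
\end{proposition}

In the proof, $o(\cdot)$ refers to $\delta_0\to0$ and is uniform in $k$ and $y$.

\subsubsection{One block}\label{sec:block}

Put $b=1-\beta_0$ and $\tilde Q=P+N/b$. Let $\sP$ and $\tilde\sP$ be the path measures on $E^m$ with initial law $\mu$ and kernels $Q$ and $\tilde Q$. The total variation of $\tilde\sP$ is $\mu|\tilde Q|^{m-1}1$. We have $|\tilde Q|1\ge1$ and $\mu|\tilde Q|\ge\mu$, so
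\begin{equation}\label{eq:tv}
\mu|\tilde Q|^{m}1-\mu|\tilde Q|^{m-1}1\ge\mu(|\tilde Q|1-1)>0 .
\end{equation}
The last inequality is the condition $\beta_0>\beta_*$. This total variation is therefore unbounded in $m$.

Let $\bar\cX$ be the space of functions on $E^m$ that depend on the first $q$ bits of each coordinate, and let $\cX=\{x\in\bar\cX:\sP x=0\}$. For \emph{flags} $f,f'\in\{0,1\}$, define on $\bar\cX$
\[
\cK_{ff'}x(y)=\sum_{1\le i\le j\le m}\beta_0^{\I_{\{i>1\}}+\I_{\{j<m\}}}\,b^{j-i}\;
\bE\,x(Y^0_1,\dots,Y^0_{i-1},y_i,\dots,y_j,Y^0_{j+1},\dots,Y^0_m),
\]
where the sum is restricted to $i=1$ if $f=1$, and to $j=m$ if $f'=1$. Put $\xi_i=X_i-r$. Two bursts in a block have probability $O(r^2)$, so
\begin{equation}\label{eq:first}
r^{-1}\bE_\theta\big[\xi_1^f\xi_m^{f'}x(Z_1,\dots,Z_m)\mid Y^1=y\big]\longrightarrow\cK_{ff'}x(y),\qquad x\in\cX,
\end{equation}
as $\theta\to(0,\beta_0)$.

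The operator $\cK_{ff'}$ multiplies a function of a given set of coordinates by a positive number and adds functions of fewer coordinates. It is therefore invertible. Define the linear form $\pi_{ff'}=(\cK_{ff'}1)\,\sP\circ\cK_{ff'}^{-1}$. Then $\pi_{ff'}1=1$ and $\cK_{ff'}^{-1}(x-\pi_{ff'}x)\in\cX$. Moreover,
\begin{equation}\label{eq:pi}
\pi_{11}=\sP,\qquad\pi_{01}=\pi_{10}=\tilde\sP,\qquad\pi_{00}\ne\tilde\sP .
\end{equation}
The first identity is clear. For the second, expand each kernel in $\sP$ as $\beta_0P+b\tilde Q$ and split at the last factor $P$. This gives $\sP=\tilde\sP\circ\cK_{01}$. Splitting at the first factor $P$ gives $\sP=\tilde\sP\circ\cK_{10}$.

For the third, take $x=a(z_1)a'(z_2)$ with $\mu a=\mu a'=0$ and $\sP x\ne0$, which is possible for large $q$. The bursts covering both sites have total weight $b$, and those meeting at least one have weight $1+\beta_0$. Hence $\cK_{00}x=bx+(\cK_{00}1-1-\beta_0)\sP x$. It follows that $\pi_{00}x=(1+\beta_0)\sP x/b$, whereas $\tilde\sP x=\sP x/b$.

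By \eqref{eq:tv} and \eqref{eq:pi}, we can fix $m$, $q$ and $h\in\cX$ such that
\begin{equation}\label{eq:h}
\tilde\sP h=1,\qquad\|h\|_\infty\le1/100,\qquad\kappa:=\pi_{00}h-1\ne0 .
\end{equation}
The last condition is obtained by a small perturbation. As a basis of $\bar\cX$ we take $1$ and elements $x$ of $\cX$, scaled so that all $|\pi_{ff'}x|\le c$, where $c$ is a small absolute constant.

\subsubsection{Centering under the gold standard}

Take $k$ blocks of $m$ consecutive times. The last time of a block and the first time of the next are at distance $D$, and we call this step a \emph{gap}. We allow the two values
\[
D=\lceil0.6\log r'/\log\tau'\rceil\quad\text{and}\quad D=\lceil0.9\log r'/\log\tau'\rceil .
\]
Put $s=\tau^D$ and $\sigma=\|N^D\|$. Then $\eps_0=r/r'-1$ and $\eps_1=s/s'-1$ are $O(\eps)$. Since $\rho<b$,
\begin{equation}\label{eq:scales}
r/s,\quad\sigma/s,\quad s/\sqrt r\quad\text{are all }o(1).
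\end{equation}

The space $\bar\cX^{\otimes k}$ is spanned by the products $x_S=\bigotimes_{j\in S}x_j$ with $x_j\in\cX$. We call the blocks of $S$ \emph{present} and the others \emph{absent}. Define
\[
\cG x_S=\sum_{R\subset S}\bE[x_R(Y^0)]\,x_{S\setminus R}.
\]
Let $T_\omega$ be the conditional expectation given the poison and the values $\omega$ of $X$ on the blocks. We claim that
\begin{equation}\label{eq:wick}
T_\omega\cG^{-1}=\sum\bigotimes H_I(\omega_I),\qquad\|H_I(\omega_I)\|\le M^{|I|}\sigma^{|I|-1},
\end{equation}
where $H_I(0)=0$ for $|I|\ge2$, and $H_{\{j\}}(0)$ vanishes on $\cX$.

Indeed, replace the gold kernel across gap $e$ by $P+w_eN^D$, in both $T_\omega$ and $\cG$. Both operators factorize at a gap with $w_e=0$, and $\cG$ is the identity on a single block. For $|w_e|\sigma$ below a small constant, Lemma~\ref{lem:inv} gives $\|T_\omega\cG^{-1}\|\le M^k$. Let $H_I$ be the result of applying $\prod_e\nabla_e$ to this operator on the interval $I$. Then \eqref{eq:wick} follows from \eqref{eq:schwarz}. For $\omega=0$, $T_\omega g$ is the coefficient of $1$ in $\cG g$. So $T_\omega\cG^{-1}g$ is the coefficient of $1$ in $g$, whatever $w$ is. This gives the two vanishing properties.

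\subsubsection{Tile expansion}

The law of $\omega$ is the product of the stationary laws of the blocks, multiplied by
\begin{equation}\label{eq:sel}
\prod_e\Big(1+\frac{s}{pr}\,\xi_{e^-}\xi_{e^+}\Big),
\end{equation}
where $e^-$ and $e^+$ are the two times that bound gap $e$. Let $W(S)$ be the product, over $j\in S$, of $s'$ if $j-1\in S$ and of $r'$ otherwise. Define
\[
\mathcal Jx_S=\frac1{W(S)}\bigotimes_{j\in S}\cK_{ff'}^{-1}(x_j-\pi_{ff'}x_j),
\qquad f=\I_{\{j-1\in S\}},\quad f'=\I_{\{j+1\in S\}},
\]
\[
A=T_{\theta'}\cG^{-1}\mathcal J,\qquad B=T_\theta\cG^{-1}\mathcal J .
\]

Expand $Bx_S$ by \eqref{eq:wick} and \eqref{eq:sel}. A gap carries a \emph{gold link} if it lies inside an interval of \eqref{eq:wick}. It carries a \emph{selector link} if the second term of its factor in \eqref{eq:sel} is chosen. Call it \emph{regular} if it has no gold link, and has a selector link exactly when both adjacent blocks are present.

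A selector link has rank one, so every term factorizes at its regular gaps. Thus $B=\sum\bigotimes B_I$, where $B_I$ collects the terms with only irregular gaps inside $I$ and is normalized by $W(S\cap I)$. A regular selector link leaves a factor $\xi$ in each adjacent tile. It also leaves the constant $sr'/(prs')$, which we put in the left tile. The same holds for $A$, with $\theta=\theta'$.

A tile depends on the rest of $S$ only through two flags, which tell whether the neighboring blocks are present. \emph{A flag matters only if the adjacent end block of the tile is present.}

To bound a tile, split it into components joined by links of either kind. A run of $n$ selector links has total variation at most $M^nrs^n$. A component with a present block and no selector link contributes only if $\omega\ne0$ on it, which has probability $O(r)$ per block. So every component with a present block carries a factor $r$. We compare with $W(S\cap I)$, going through the present blocks from left to right.
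\begin{itemize}
\item The first present block gives $r$, against $r'$.
\item An irregular gap between two present blocks gives $r$, $\sigma$ or $s\sigma$, against $s'$.
\item If two successive present blocks are $d\ge2$ gaps apart, all these gaps are linked. They give at most $s^d$, against $r'$.
\item Every remaining gap is linked and gives at most $s$.
\end{itemize}
By \eqref{eq:scales}, the sum of the norms of the terms of a tile is at most $M^{|I|}o(1)^{|I|-1}$.

In each term, $\theta$ enters through a product of $O(|I|)$ factors, each of which changes by a relative amount $O(\eps)$ between $\theta'$ and $\theta$. Define the unperturbed tiles by
\[
A^\circ_{\{j\}}1=1,\qquad A^\circ_{\{j\}}x=x-\pi_{ff'}x\quad(x\in\cX),\qquad A^\circ_I=0\quad(|I|\ge2).
\]
Using \eqref{eq:first} for single blocks, we obtain some $\delta=o(1)$, with $\delta\ge\eps$, such that
\begin{equation}\label{eq:tiles}
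\|A_I-A_I^\circ\|\le\delta^{|I|},\qquad\|B_I-A_I\|\le M\eps\,\delta^{|I|-1}.
\end{equation}
Since $\alpha=r(1-\tau)$ and $\beta=p(1-\tau)$, we have $\alpha/\alpha'-1=\eps_0+o(\eps)$ and $\beta-\beta'=o(\eps)$. The weight of each single burst thus changes by the relative amount $\eps_0+o(\eps)$. Including the constant of a link on the right, we get
\begin{equation}\label{eq:single}
(B_{\{j\}}-A_{\{j\}})1=0,\qquad(B_{\{j\}}-A_{\{j\}})x=\eps_{f'}(x-\pi_{ff'}x)+o(\eps),\quad x\in\cX .
\end{equation}

Now multiply $A_I-A_I^\circ$ and $B_I-A_I^\circ$ by $\prod_{j\in I}w_j$. On an interval of $n$ blocks, with any outer flags and for $|w_j|\le c/\delta$, we have
\begin{equation}\label{eq:poly}
\|A^{-1}\|\le2^n,\qquad\|B\|\le M^n,\qquad\|B-A\|\le M^n\eps/\delta .
\end{equation}
The last two bounds follow from \eqref{eq:tiles}. For the first, write each singleton tile as $\Id$ plus a remainder. Then $A$ is a sum over families of disjoint intervals carrying operators of norm at most $(2c)^{|I|}$. Enlarge each interval by one block on both sides, so that it contains its flags, and merge the intervals that overlap. The resulting tiles have no flags and have norm at most $(3(2c)^{1/3})^{|I|}$. Lemma~\ref{lem:inv} applies when $c$ is small.

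At $w\equiv1$, our test function is
\[
g_k=\cG^{-1}\mathcal JA^{-1}h^{\otimes k}.
\]
It satisfies $\|g_k\|_\infty\le(M/r')^k$ and
\begin{equation}\label{eq:test}
|T_{\theta'}g_k|=|h^{\otimes k}|\le100^{-k},\qquad T_\theta g_k=BA^{-1}h^{\otimes k}.
\end{equation}

\subsubsection{A three-dimensional recursion}

Fix $y$. On the blocks $1,\dots,t$, let $A^f,B^f$ be the operators with right flag $f$. Let $\Omega$ be the projection onto the products whose last block is absent. Then $A^0\Omega=A^1\Omega$ and $B^0\Omega=B^1\Omega$. Define $v_t=(u_t,\psi_t,\phi_t)$ by $v_0=(1,0,1)$ and
\[
u_t=\ev B^1(A^1)^{-1}h^{\otimes t},\qquad
u_t+\psi_t=\ev B^0(A^0)^{-1}h^{\otimes t},\qquad
\phi_t=\ev B^1\Omega(A^1)^{-1}h^{\otimes t}.
\]
Thus $T_\theta g_k(y)=u_k+\psi_k$ at $w\equiv1$.

Suppose that $w_j=0$. Use the subscripts $L$ and $R$ for the blocks to the left and to the right of $j$, with flags and projections referring to the ends that face $j$. In particular $(u_R,\psi_R,\phi_R)$ is defined as the mirror image of $(u_L,\psi_L,\phi_L)=v_{j-1}$. Put $\bar A^f=A_L^f\otimes A_R^f$, and define $\bar B^f$ likewise. By \eqref{eq:pi} and \eqref{eq:h}, writing block $j$ last,
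\[
A(G\otimes h)=\bar A^1G\otimes h-\bar A^1\Lambda G\otimes1,\qquad A(G\otimes1)=\bar A^0G\otimes1,
\]
where $\Lambda=\Omega_L+\Omega_R+(\kappa-1)\Omega_L\Omega_R$. The same formulas hold for $B$. Therefore
\[
BA^{-1}(G\otimes h)=\bar B^1(\bar A^1)^{-1}G\otimes h+\big[\bar B^0(\bar A^0)^{-1}\bar A^1-\bar B^1\big]\Lambda(\bar A^1)^{-1}G\otimes1 .
\]
The bracket vanishes on the range of $\Omega_L\Omega_R$. The other two terms of $\Lambda$ give
\begin{equation}\label{eq:glue}
\ev BA^{-1}h^{\otimes t}=h(y^{(j)})\,u_Lu_R+\phi_L\psi_R+\psi_L\phi_R ,
\end{equation}
where $y^{(j)}$ is the poison on block $j$. For $j<t$ this holds for either outer right flag, and also with $B$ replaced by $B\Omega$. Hence, when $w_j=0$,
\[
v_t=v_{j-1}\mathsf X_{j,t},
\]
for a $3\times3$ matrix that depends on $w$ only through $w_{j+1},\dots,w_t$. For $j=t$ the same computation gives $\mathsf X_{t,t}=\mathrm{diag}(h(y^{(t)}),1,1)$.

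Writing each evaluation at $w_i=1$ as the evaluation at $0$ plus $\nabla_i$, from right to left, we obtain
\[
v_t=\sum_{j=1}^tv_{j-1}\,\nabla_{j+1}\cdots\nabla_t\mathsf X_{j,t}+\nabla_1\cdots\nabla_tv_t .
\]
This is the recursion of Lemma~\ref{lem:rec}, with the last term placed in the $u$-row of $E_{t,t}$.

Let $n=t-j+1$. By \eqref{eq:schwarz} and \eqref{eq:poly}, the $j$-th matrix in the sum is bounded by $M^n\delta^{n-1}$, and the last term by $(M\delta)^t$. This gives condition (a) for small $\delta$.

If $B=A$, then $u_t=h^{\otimes t}(y)$ and $\psi_t=0$, and the same holds on the right part. The entries $u\psi$, $\phi u$ and $\phi\psi$ then vanish. All entries are linear in $B$, so in general these three are bounded by $M^n\delta^{n-1}\eps/\delta$ for $n\ge2$. Likewise the $\psi$-component of the last term is bounded by $M^t\delta^{t-1}\eps$. This gives condition (b).

It remains to compute the entry $\phi\psi$ for $n=2$. The right part is then a single block. With outer flag $f'$, \eqref{eq:single} gives $\psi_R=\eps_{f'}(\pi_{1f'}-\pi_{0f'})h+o(\eps)$. Subtracting the case $f'=1$ from the case $f'=0$ in \eqref{eq:glue}, we find
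\[
E_{t,1}^{\phi\psi}=0,\qquad E_{t,2}^{\phi\psi}=\eps_1-\kappa\eps_0+o(\eps).
\]
Now $\eps_1\sim D(\tau-\tau')/\tau'$, the ratio of the two values of $D$ tends to $3/2$, and $\kappa\ne0$. For one of these values, therefore, $|\eps_1-\kappa\eps_0|\ge\eps/M$. This gives condition (c), with a sign that does not depend on $y$.

By Lemma~\ref{lem:rec} and \eqref{eq:test}, $g_k$ or $-g_k$ satisfies \eqref{eq:sep} for $k=k(\eps)$. Proposition~\ref{prop:long} is proved.\qed

\subsection{Short bursts}

\begin{proposition}\label{prop:short}
Assume {\rm\textbf{Spec}}, and let $b_1<\rho$. There exists $\delta_0>0$ such that $\theta\ne\theta'$ are $k(\eps)$-separated whenever $r\le r'\le\delta_0$ and $|\tau|,|\tau'|\le b_1$. Here $\eps$ is defined by \eqref{eq:eps}.
\end{proposition}

\subsubsection{Scales and test functions}

Fix $b_2\in\,]b_1,\rho[$, and take an odd integer $D$ with $b_2^D\asymp r'$. The blocks are now the single times $jD$. Put $s=\tau^D$, $\sigma=\lambda^D$ and
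\begin{equation}\label{eq:eps}
\eps_0=\frac{p-p'}{\sigma},\qquad\eps_1=\frac{prs-p'r's'}{\sigma^2},\qquad\eps=|\eps_0|+|\eps_1|>0 .
\end{equation}
There is $\delta=o(1)$, as $\delta_0\to0$, such that
\[
|s|,|s'|\le\delta r',\quad r'\le\delta|\sigma|,\quad|\sigma|\le\delta^2,\quad\|N^D-\sigma e\otimes e^*\|\le\delta|\sigma|,\quad\eps\le\delta .
\]

We use simple functions $h$ with $\mu h=0$ and $\mu(hee^*)=1$, for which $l=\mu(he)$ and $l^*=\mu(he^*)$ are nonzero. There are two such functions with different products $ll^*$. Otherwise $\mu(he)\mu(he^*)$ would be a nonzero multiple of $\mu(hee^*)^2$ on centered functions. Then $e$, $e^*$ and $ee^*-1$ would be proportional, and $e$ would be two-valued.

Let $h_S=\prod_{j\in S}h(z_{jD})$. On the span of these products define
\[
Ch_S=\sum_{R\subset S}\P_{\theta'}(X_R\equiv0\mid X_{S\setminus R}\equiv1)\,\bE[h_R(Y^0)]\,h_{S\setminus R},
\qquad L_\theta=\ev T_\theta,
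\]
where $X_R$ refers to the times $jD$, $j\in R$. By \eqref{eq:law},
\begin{equation}\label{eq:ident}
L_{\theta'}C^{-1}h_S=\P_{\theta'}(X_S\equiv1)\,h_S(y).
\end{equation}
The test function $g_k=\sigma^{-k}C^{-1}h_{\{1,\dots,k\}}$ thus satisfies $|T_{\theta'}g_k|\le(M\delta)^k$.

\subsubsection{Expansion}

Across each gap write the gold kernel as $P+\sigma e\otimes e^*+(N^D-\sigma e\otimes e^*)$. The last two terms are gold links. In $L_\theta$, expand the selector by \eqref{eq:sel}.

In $C$, the conditional probability equals $p'^{|R|}$ times factors of two kinds.
\begin{itemize}
\item Two successive points of $S$, $d$ gaps apart and not both in $S\setminus R$, give $1-s'^d$ or $1+r's'^d/p'$.
\item Two successive points of $S\setminus R$, $d\ge2$ gaps apart and enclosing a point of $R$, give $(1+p's'^d/r')^{-1}=1+O(\delta|s'|^{d-1})$.
\end{itemize}
Write each factor as $1$ plus a remainder, and regard the remainder as a selector link across its $d$ gaps. In the second case one of these gaps also has a gold link, since otherwise the enclosed point gives the factor $\mu h=0$.

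Call a gap \emph{cut} if it has no link, \emph{plain} if its only link is $\sigma e\otimes e^*$, and \emph{irregular} otherwise. On $n$ sites, every term of $C$ or $L_\theta$ is bounded by
\[
M^n|\sigma|^{\#\text{plain}}(\delta|\sigma|)^{\#\text{irregular}}.
\]

Attach to gap $i$ the factor $\zeta_i$ if it is plain and $w_i$ if it is irregular. On an interval $I$, also replace the outer functions $1$ in the gold expectations by $1+a_1e^*$ on the left and $1+a_1'e$ on the right, in $C$. Do the same in $L_\theta$ with $a_2,a_2'$. Let $\Phi_I=L_\theta C^{-1}h_I$ and $n=|I|$.

For a small constant $c$, Lemma~\ref{lem:inv} gives $|\Phi_I|\le M^n$ on the polydisc
\[
|\zeta_i|\le c/|\sigma|,\qquad|w_i|\le c/(\delta|\sigma|),\qquad|a_1|,|a_2|,|a_1'|,|a_2'|\le c .
\]
In $L_\theta$, a run of $j$ selector links has weight $\pm prs^j$ times factors $p$ or $r$. Writing $pr(s-s')=(prs-p'r's')-(pr-p'r')s'$, we get
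\[
|prs^j-p'r's'^j|\le(j+1)\eps\sigma^2(\delta|\sigma|)^{j-1}.
\]
On the same polydisc, therefore,
\begin{equation}\label{eq:dL}
\|L_\theta-L_{\theta'}\|\le M^n\eps|\sigma|/\delta .
\end{equation}

\subsubsection{Recursion}

For gap $i$, let $\mathcal E_i$ be the operation $1+\partial_{\zeta_i}$ followed by evaluation at $\zeta_i=w_i=0$. Let $\mathcal R_i$ be evaluation at $\zeta_i=w_i=1$, minus $\mathcal E_i$. By Cauchy's estimates, $\mathcal R_i$ has norm $O(\delta|\sigma|)$.

Put $\partial_0=\Id$, $\partial_+=\partial_{a_2}+\partial_{a_1}$ and $\partial_-=(\partial_{a_2}-\partial_{a_1})/2$, all evaluated at $0$. Primes denote the same operations at the right end. At $w_i=0$, both $C$ and $L_\theta$ are a product across gap $i$, plus $\zeta_i\sigma$ times the product of the two boundary derivatives. Differentiating the inverse gives
\[
\mathcal E_i\Phi=\Phi_L\Phi_R+\sigma\big(\partial'_+\Phi_L\,\partial_-\Phi_R+\partial'_-\Phi_L\,\partial_+\Phi_R\big).
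\]

For $\iota,\jmath\in\{0,+,-\}$, let $\Psi_I^{\iota\jmath}=\partial_\iota\partial'_\jmath\prod_i\mathcal R_i\,\Phi_I$, the product being over the gaps inside $I$. Write $\Phi_t=\Phi_{\{1,\dots,t\}}$ at $\zeta\equiv w\equiv1$, and $\Phi_0=1$. Expanding from right to left as before,
\begin{equation}\label{eq:rec2}
\partial'_\jmath\Phi_t=\sum_{n=1}^t\big(\Phi_{t-n}\Psi_I^{0\jmath}+\sigma\,\partial'_+\Phi_{t-n}\Psi_I^{-\jmath}+\sigma\,\partial'_-\Phi_{t-n}\Psi_I^{+\jmath}\big),
\end{equation}
where $I=\{t-n+1,\dots,t\}$ and $|\Psi_I^{\iota\jmath}|\le M^n(\delta|\sigma|)^{n-1}$.

We need a better bound for $\iota,\jmath\in\{0,+\}$. These entries involve only $a_1=a_2$, $a'_1=a'_2$, and gaps with $w_i=0$ or $\zeta_i=w_i=1$. Identity \eqref{eq:ident} remains valid there, with the selector restarted independently at the gaps where $w_i=0$. For $\theta=\theta'$ these four entries therefore vanish, except $\Psi_I^{00}=r'(p's')^{n-1}h_I(y)$. By \eqref{eq:dL}, for general $\theta$ they differ from these values by at most
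\begin{equation}\label{eq:small}
M^n\eps\,\delta^{n-2}|\sigma|^n .
\end{equation}

For a single site, dropping terms that are at least quadratic in the variables of one end,
\[
\Phi=r\,h(y)(1+a_2a_2'-a_1a_1')+p(a_2l^*+a_2'l+a_2a_2')-p'(a_1l^*+a_1'l+a_1a_1').
\]
Thus $\Psi^{00}=r\,h(y)$ and $(\Psi^{+0},\Psi^{0+},\Psi^{++})=\sigma\eps_0\,(l^*,l,1)$. Up to $O(r')$, we also have $\Psi^{0-}=l$, $\Psi^{-0}=l^*$ and $\Psi^{+-}=\Psi^{-+}=1$.

For two sites, $\Psi^{++}=\partial_+\partial'_+\mathcal R\,(L_\theta-L_{\theta'})C^{-1}h_I$. By \eqref{eq:dL}, replacing $\mathcal R$ by $\partial_w$ at the origin costs $O(\eps|\sigma|^3/\delta)$. In that derivative, the selector link of $L_\theta-L_{\theta'}$ with no gold link gives $(prs-p'r's')\,ll^*$. Every other term is $O(|r-r'|\delta|\sigma|+|prs-p'r's'||\sigma|)$. Hence
\[
\Psi^{++}=\sigma^2\big(ll^*\eps_1+O(\delta\eps)\big).
\]

Now put
\[
\psi_t=\frac{l^*\partial'_+\Phi_t}{\sigma^t},\qquad
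u_t=\frac{\Phi_t}{\sigma^t}-\psi_t,\qquad
\phi_t=u_t+\frac{\partial'_-\Phi_t}{l\sigma^{t-1}} .
\]
Then $v_0=(1,0,1)$ and $T_\theta g_k(y)=u_k+\psi_k$. In these coordinates the term $n=1$ of \eqref{eq:rec2} is $(u,\psi,\phi)\mapsto(0,\psi,\phi+\psi)$, up to $O(\delta)$. The terms with $n\ge2$ have entries bounded by $M^n\delta^{n-1}$. This is condition (a) of Lemma~\ref{lem:rec}. Condition (b) follows from the single-site formula and \eqref{eq:small}. Finally,
\[
E_{t,1}^{\phi\psi}+E_{t,2}^{\phi\psi}=ll^*(\eps_0+ll^*\eps_1)+O(\delta\eps).
\]
Condition (c) thus holds for one of our two functions $h$, with a sign independent of $y$. Lemma~\ref{lem:rec} proves Proposition~\ref{prop:short}. Note that $\|g_k\|_\infty\le(M/|\sigma|)^k$.\qed

\subsection{Proof of Theorem~\ref{th:id}}

Suppose that no $\alpha_0$ exists. There is then a sequence of pairs $\theta\ne\theta'$ with equal laws of $Z$, along which $r,r'\to0$, $\beta'\to\beta_0\in\cB$ and $\beta\to\beta_1\in\cB$.

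\medskip
\noindent\textbf{The rates $r$ and $r'$ are comparable.} Let $a=\I_A-\mu(A)$, $a'=\I_{A'}-\mu(A')$ and $\Delta=\bE[a(Y^0_1)a'(Y^0_2)]$. By \eqref{eq:law},
\[
\bE\,a(Z_i)=r\,\bE\,a(Y^1_i),\qquad
\bE[a(Z_1)a'(Z_2)]-\Delta=r\big\{(1-\beta)\bE[a(Y^1_1)a'(Y^1_2)]-(1+\beta)\Delta\big\}.
\]
Suppose that $r/r'\to0$ along a subsequence. Under $\nu'$, the means of $a$ and $a'$ and the expression in braces then tend to $0$. Positivity of $\nu'$ gives
\[
(1+\beta_0)\Delta\ge-(1-\beta_0)\mu(A)\mu(A').
\]
Hence $\P(Y^0_1\in A,Y^0_2\in A')\ge\beta_0\mu(A)\mu(A')$ for all $A,A'$, which contradicts $\beta_0>\beta_*$. By symmetry, $r\asymp r'$.

\medskip
\noindent\textbf{One limit is below $1-\rho$.} Say $\beta_0<1-\rho$. Given $\chi\in\,]0,1/2[$, Section~\ref{sec:block} provides $m$ and $h$ with $\tilde\sP h=1$ and $\|h\|_\infty\le\chi$. Consider
\[
g=\cK_{01}^{-1}(1-h)\otimes\cK_{10}^{-1}(1-h)\in\cX\otimes\cX
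\]
on two blocks separated by a gap of length $d$. Expanding the gold kernel and \eqref{eq:sel} across this gap gives, uniformly in $d$ and $y$,
\[
T_\theta g(y)-\bE\,g(Y^0)=r\tau^d\,\Upsilon(y)+O(r^2+r\|N^d\|).
\]
Here $\Upsilon$ is bounded. By \eqref{eq:first}, $\Upsilon=(1-h)^{\otimes2}+o(1)$ for a parameter that tends to $(0,\beta_0)$.

For fixed $d$, equality of the two laws gives $(1-\beta_0)^d\le M\big((1-\beta_1)^d+\|N^d\|\big)$ in the limit. Letting $d\to\infty$ yields $\beta_1\le\beta_0$. Exchanging the two parameters yields $\beta_1=\beta_0$.

Both functions $\Upsilon$ now lie in $[(1-\chi)^2,(1+\chi)^2]$ up to $o(1)$, and $\chi$ is arbitrary. Hence $r\tau^d/(r'\tau'^d)\to1$ whenever $d\to\infty$ with $r'=o(\tau'^d)$. Letting $d$ grow slowly gives $r/r'\to1$. Taking $d\sim0.6\log r'/\log\tau'$ then gives $|\tau-\tau'||\log r'|\to0$. This contradicts Proposition~\ref{prop:long}, and settles case (i).

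\medskip
\noindent\textbf{The remaining cases.} In case (ii), both limits must now exceed $1-\rho$. This contradicts Proposition~\ref{prop:short}, after exchanging the parameters if necessary.

In case (iii), the process $|Z_i-\bE Y^0_1|$ is a poisoning of the Markov chain $|Y^0_i-\bE Y^0_1|$ by the same selector. This folded chain has Doeblin constant $0$. Its mixing rate is $\varphi^2$, because only the even Hermite polynomials remain. The previous argument therefore excludes any limit below $1-\varphi^2$. Since $1-\varphi^2>1-|\varphi|$, Proposition~\ref{prop:short} excludes the rest.

The statement about $\nu$ follows from \eqref{eq:law}.\qed

\subsection{Proof of Theorem~\ref{th:est}}

Choose $\alpha_0$ so small that Theorem~\ref{th:id} holds and that every sufficiently close pair in $\Theta$ falls under Proposition~\ref{prop:long} or~\ref{prop:short}. By compactness of $\cB$, finitely many values $\beta_0$ suffice. In case (iii), Proposition~\ref{prop:long} is applied to the folded chain.

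On $\Theta$ the gap lengths $D$ are bounded. Hence $\eps$ is bounded below by a constant times a power of $\|\theta-\theta'\|$. The function $g_k$ is bounded by $C^k$ and depends on a fixed number of bits of at most $Ck$ consecutive observations. So \eqref{eq:sep} gives constants $C$ and $\gamma\in\,]0,1/2]$ such that
\begin{equation}\label{eq:holder}
\|\theta-\theta'\|\le C\,\mathbf d(\P_{\theta,\nu},\P_{\theta',\nu'})^{2\gamma}
\end{equation}
for close pairs and all $\nu,\nu'$. For the other pairs, $\mathbf d$ is bounded away from $0$ by Theorem~\ref{th:id} and compactness. Thus \eqref{eq:holder} holds on all of $\Theta$.

Condition on $Y^1=y$, and let $A\in\mathcal C_{q,\ell}$. The mean of $\hat\P_n(A)$ differs from $\P_{\theta,\nu_{n,y}}(A)$ by at most $\ell/n$. Its variance is at most $C\ell/n$, because the maximal correlations of $(X,Y^0)$ decay geometrically, uniformly on $\Theta$. Summing over $A$, $q$ and $\ell$ gives
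\[
\bE\,\mathbf d(\hat\P_n,\P_{\theta,\nu_{n,y}})\le C/\sqrt n .
\]
By the definition of the estimator, $\mathbf d(\P_{\hat\theta_n,\hat\nu_n},\P_{\theta,\nu_{n,y}})\le2\,\mathbf d(\hat\P_n,\P_{\theta,\nu_{n,y}})$. The first claim follows from \eqref{eq:holder} and Jensen's inequality.

If $1\notin\cB$, the triangular system \eqref{eq:law} expresses $\nu(A)$ as a Lipschitz function of $\theta$ and of finitely many cylinder probabilities of $Z$. This gives the second claim.\qed

\end{document}
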